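# The worst-case error of multipoint symmetric secant approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipoint symmetric secant formula builds an $n\times n$ Hessian approximation from $m$ steps of an optimization method. We study its error on the span of these steps, for functions with a Lipschitz continuous Hessian. For consecutive, well-conditioned steps, the error is at most of order $\log m$ times the diameter of the path, where the usual estimates have the factor $\sqrt m$. For orthogonal steps of arbitrary lengths and $m<n$, we determine the worst-case error up to absolute constants. It is an explicit nested radical in the step lengths, equivalent to the norm that governs almost everywhere convergence of orthogonal series. No approximation based on the same function values and gradients is better by more than a constant factor. For $m=n$, this optimality is proved for orthogonal steps of equal length. For ill-conditioned steps, the error can grow like the square of the condition number. A modified symmetrization is presented that reduces the square to the first power.

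**Keywords:** multipoint symmetric secant methods, limited memory, Hessian approximation, optimal recovery, triangular truncation, Rademacher–Menshov theorem.

## 1 Introduction

Let $z_0,z_1,\dots,z_m\in\mathbb R^n$ be iterates of a method for minimizing $f$, numbered by age, so that $z_0$ is the newest. Our problem is to approximate
$$H=\nabla^2f(z_0)$$
from the gradients at these points. We assume that $f$ belongs to the class $\mathcal F_M$ of functions whose Hessian is $M$-Lipschitz in the spectral norm.

In general, no symmetric matrix satisfies all $m$ secant equations [14]. The multipoint symmetric secant (MSS) formula of Burdakov [2] settles each conflict in favor of the more recent pair. Burdakov, Martínez and Pilotta [3] gave it a limited-memory form and used it for bound constrained optimization; see also [5]. They argue that preferring recent data gives a good approximation when the steps are safely independent, and they use the negative curvature of the resulting matrix. This suggests a question that we have not found in the literature: *how large can the error of the MSS matrix be, given the memory and the step lengths, and could another use of the same gradients do better?*

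The usual estimates treat each secant residual separately and then add the $m$ contributions. For well-conditioned steps on a path of diameter $D$, this gives $O(\sqrt m\,MD)$. The argument is familiar from simplex gradients [4], and a recent statement for multisecant models is [15, Theorem 1]. Related estimates for stored secants are in [10], and a perturbation bound for a symmetric least-squares formula is in [16]. Treating the residuals separately ignores that consecutive pairs are measured at nearby points.

We use this fact to replace $\sqrt m\,D$ by an explicit function $V$ of the step lengths. Let $\kappa$ be the condition number of the matrix of normalized steps. We prove the following.

- For consecutive independent steps, the error on their span is $O(\kappa^3MV)$, and $V=O(d\log(m+1))$, where $d^2$ is the sum of the squared step lengths.
- For $m<n$, no approximation has a worst-case error smaller than this bound by more than a factor $200\kappa^4$. For orthogonal steps, the worst-case error is therefore $\Theta(MV)$, and the MSS formula is optimal up to a constant.
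- For $m=n$ and orthogonal steps of equal length, the formula is again optimal up to a constant. Thus symmetry of the Hessian does not remove the logarithm.
- Ill-conditioning can cost the MSS formula a factor $\kappa^2$. A modified formula replaces this factor by $\kappa$.

Several tools come from analysis. The symmetrization of [2] is a triangular truncation. Kwapień and Pełczyński [9] studied the logarithmic norm of this operation and its relation to orthogonal series, and it has been applied to relaxation and coordinate descent in [11, 17]. Our upper bound uses the chaining argument of Rademacher and Menshov (see [8]). The tree functional $V$, and the idea of bounding it below by functions attached to a four-way subdivision, come from the work of Paszkiewicz [12] and Bednorz [1] on orthogonal series. Lemma 4.1 is a symmetric-matrix version of their lower bound, and we prove it in full. What is new here is the estimate for symmetrized secant data, the matching examples with their consequences, and the modified formula.

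Section 2 fixes the notation and defines $V$. Upper and lower bounds are proved in Sections 3 and 4. In Section 5 they are applied to negative curvature and to boundedness of the matrices. Section 6 treats ill-conditioned steps, and Section 7 contains the conclusions.

## 2 The approximation and a measure of the path

For $j=1,\dots,m$, denote
$$s_j=z_{j-1}-z_j,\qquad y_j=\nabla f(z_{j-1})-\nabla f(z_j),\qquad a_j=\|s_j\|,\qquad u_j=s_j/a_j .$$
Let $S$, $Y$ and $U$ have the columns $s_j$, $y_j$ and $u_j$. The steps are assumed to be linearly independent. Let $\alpha\le1\le\beta$ be the extreme singular values of $U$, and let $\kappa=\beta/\alpha$. The same quantities for the first $p$ columns are denoted by $\alpha_p,\beta_p,\kappa_p$. The orthogonal projector on $L_p=\operatorname{span}\{s_1,\dots,s_p\}$ is $P_p$. Vector norms are Euclidean and matrix norms are spectral.

The MSS matrix [3, formula (26)] is the symmetric matrix $B$ that satisfies
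$$\langle s_i,Bs_j\rangle=\langle s_i,y_j\rangle\quad(i\ge j),\qquad \langle w,Bs_j\rangle=\langle w,y_j\rangle\quad(w\perp L_m),\tag{1}$$
and $(I-P_m)B(I-P_m)=\gamma(I-P_m)$ for a given scalar $\gamma$. The last block uses no data, so we measure the error by $\|(B-H)P_p\|$, $p\le m$. The matrix $BP_p$ depends linearly on $y_1,\dots,y_p$ and does not involve the other $y_j$. It equals $HP_p$ if $f$ is quadratic. The same is true of the classical nonsymmetric approximation $G=Y(S^TS)^{-1}S^T$.

We now define $V$. Suppose that *nodes* $0=\tau_1<\dots<\tau_p<\omega^2$ are given. Divide the *root* $[0,\omega^2)$ into four equal half-open *children*, divide each child in the same way, and so on. Below, an interval $I$ is always a member of this tree, and $|I|$ is its length. For $\xi\in\mathbb R^p$, let $\xi_I$ be obtained by setting to zero the components with $\tau_j\notin I$. Define
$$V=\max_{\|\xi\|=1}\ \sum_I|I|^{1/2}\|\xi_I\|.\tag{2}$$
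Put $d_j=(a_1^2+\dots+a_j^2)^{1/2}$ and $d_0=0$. We write $V_p$ for the value of (2) when
$$\tau_j=d_{j-1}^2,\qquad \omega=d_p.\tag{3}$$
For orthogonal steps, $d_m$ is the diameter of the path.

**Lemma 2.1.**

(a) *Let $V(I)=0$ if $I$ contains no node, let $V(I)=2|I|^{1/2}$ if it contains one node, and otherwise let*
$$V(I)=|I|^{1/2}+\Big(\sum_{J\text{ child of }I}V(J)^2\Big)^{1/2}.$$
*Then $V$ is the value of this recursion at the root.*

(b) $2\omega\le V\le(\lceil\log_4p\rceil+2)\,\omega$.

(c) *If $a_1=\dots=a_p$, then $V_p\ge(\lfloor\log_4p\rfloor+1)\,d_p/\sqrt2$.*

**Proof.** Consider (2) for the subtree below $I$, with $\xi$ supported on the nodes in $I$. A single node gives a geometric series with sum $2|I|^{1/2}$. Otherwise, maximizing over the norms $\|\xi_J\|$ of the children gives the recursion, by the Cauchy–Schwarz inequality. This proves (a).

At depth $k$, at most $\min\{4^k,p\}$ intervals contain nodes. They contribute at most $2^{-k}\omega\min\{2^k,\sqrt p\}$ to (2). Summation gives the upper bound in (b), and a coordinate vector gives the lower bound.

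For (c), take $\xi$ constant. If $4^k\le p$, every interval of depth $k$ contains at least $p/(2\cdot4^k)$ nodes. Hence that depth contributes at least $d_p/\sqrt2$. ∎

## 3 Upper bounds

We have $y_j=H_js_j$, where $H_j$ is the mean of $\nabla^2f$ over the $j$th step. The following lemma uses only this structure. It does not require consecutive steps.

**Lemma 3.1.** *Let $y_j=H_js_j$ with $H_j$ symmetric. Suppose that there are nodes as in Section 2, a number $\Lambda$, and symmetric matrices $A_1=H,A_2,\dots,A_p$ such that*
$$\|A_i-A_j\|\le\Lambda|\tau_i-\tau_j|^{1/2},\qquad \sum_{j\le p}\|H_j-A_j\|^2\le\Lambda^2\omega^2 .$$
*Then $\|(B-H)P_p\|\le4\kappa^2\Lambda V$ and $\|(G-H)P_p\|\le2\kappa_p\Lambda V$.*

**Proof.** If $I$ contains a node, let $A_I=A_j$, where $\tau_j$ is its smallest node. At the root, $A_I=H$. For any other such $I$, with parent $I'$, put $\Delta_I=A_I-A_{I'}$. Then $\|\Delta_I\|\le2\Lambda|I|^{1/2}$, and only finitely many $\Delta_I$ are nonzero. With $D_j=H_j-A_j$, we have
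$$H_j-H=D_j+\sum_{I\ne\text{root},\ \tau_j\in I}\Delta_I.\tag{4}$$

Take unit vectors $v\in L_p$ and $w\in\mathbb R^n$. Write $v=U\xi$ and $w=U\eta+w'$ with $w'\perp L_m$. Then $\|\xi\|,\|\eta\|\le1/\alpha$, and $\xi_j=0$ for $j>p$. By (1) and the symmetry of $B$ and the $H_j$,
$$\langle w,(B-H)v\rangle=\sum_{i,j}\eta_i\xi_j\langle u_i,(H_{\min(i,j)}-H)u_j\rangle+\sum_j\xi_j\langle w',(H_j-H)u_j\rangle.\tag{5}$$

Substitute (4) into (5). Each matrix $D$ in (4) occurs for a set $J=\{l,\dots,r\}$ of consecutive indices. The condition $\min(i,j)\in J$ holds in two disjoint cases: $j\in J$ and $i\ge l$, or $i\in J$ and $j>r$. So the total contribution of $D$ is
$$\Big\langle w'+\sum_{i\ge l}\eta_iu_i,\ D\sum_{j\in J}\xi_ju_j\Big\rangle+\Big\langle\sum_{i\in J}\eta_iu_i,\ D\sum_{j>r}\xi_ju_j\Big\rangle .$$
We have
$$\Big\|w'+\sum_{i\ge l}\eta_iu_i\Big\|^2\le\|w'\|^2+\kappa^2\|U\eta\|^2\le\kappa^2,\qquad \Big\|\sum_{j>r}\xi_ju_j\Big\|\le\kappa .$$
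The contribution is therefore at most $\kappa\beta\|D\|(\|\xi_J\|+\|\eta_J\|)$ in modulus, where the subscript denotes restriction to $J$.

Sum over the $D_j$ by the Cauchy–Schwarz inequality, and over the $\Delta_I$ by (2) with the root term removed. This gives
$$|\langle w,(B-H)v\rangle|\le\kappa\beta\,\frac{2\Lambda\omega+4\Lambda(V-\omega)}{\alpha}\le4\kappa^2\Lambda V .$$

For the classical matrix, $\langle w,(G-H)v\rangle=\sum_j\xi_j\langle w,(H_j-H)u_j\rangle$. Each $D$ now contributes at most $\beta_p\|D\|\|\xi_J\|$, and $\|\xi\|\le1/\alpha_p$. The same summation gives the second bound. ∎

For orthogonal steps, $B-H$ arises from $G-H$ by triangular truncation. Estimating the two stages separately would give $\log^2m$. The proof shows that only one logarithm is needed.

**Theorem 3.1.** *Let $f\in\mathcal F_M$, and let the steps be consecutive and linearly independent. Then, for every $p\le m$,*
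$$\|(B-H)P_p\|\le4\beta\kappa^2MV_p,\qquad \|(G-H)P_p\|\le2\beta_p\kappa_pMV_p .$$

**Proof.** Use the nodes (3), and take $A_j=\nabla^2f(z_{j-1})$. For $i<j\le p$,
$$\|z_{i-1}-z_{j-1}\|=\Big\|\sum_{i\le l<j}a_lu_l\Big\|\le\beta_p(\tau_j-\tau_i)^{1/2}.$$
Also $\|H_j-A_j\|\le Ma_j/2$. Hence Lemma 3.1 applies with $\Lambda=\beta_pM\le\beta M$. ∎

The algorithm of [3] discards steps that are nearly dependent on the others. The next theorem covers any such selection.

**Theorem 3.2.** *Let $f\in\mathcal F_M$, and let $x^0,\dots,x^N$ be arbitrary points. Build $B$ from $m$ linearly independent steps $x^k-x^{k-1}$, taken in decreasing order of $k$ and including the last one. Let $\omega^2$ be the maximum of $\sum_l\|x^{k_{l+1}}-x^{k_l}\|^2$ over all increasing sequences of indices. Then*
$$\|(B-\nabla^2f(x^N))P_m\|\le4\kappa^2M\omega\,(\lceil\log_4m\rceil+2).$$

**Proof.** Let $t(k)$ be the same maximum for the points $x^k,\dots,x^N$. For $k<k'$, we have $t(k)\ge t(k')+\|x^k-x^{k'}\|^2$. If $s_j$ ends at $x^k$, take $\tau_j=t(k)$ and $A_j=\nabla^2f(x^k)$. Then $\tau_1=0$, $\tau_{j+1}\ge\tau_j+a_j^2$ and $\omega^2\ge\tau_m+a_m^2$. So the hypotheses of Lemma 3.1 hold with $\Lambda=M$. It remains to use Lemma 2.1(b). ∎

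## 4 Lower bounds

We construct functions that vanish, together with their gradients, at all the stored points, but have a large Hessian at $z_0$. For a symmetric matrix $K\in\mathbb R^{p\times p}$, define $g\in\mathbb R^p$ by
$$g_j=\sum_{i<j}K_{ji}a_i+\tfrac12K_{jj}a_j.\tag{6}$$
This choice makes the polynomial
$$q(\zeta)=\tfrac12\langle\zeta,K\zeta\rangle+\langle g,\zeta\rangle\tag{7}$$
vanish at the points $-(a_1,\dots,a_j,0,\dots,0)$, $0\le j\le p$.

**Lemma 4.1.** *For any $a_1,\dots,a_p>0$, there is a symmetric $K$ with $\|K\|\le1$ and $\|g\|\ge V_p/35$.*

**Proof.** Let $\xi$ attain the maximum in (2), with the nodes (3). For an interval $I$ with children $J_1,\dots,J_4$ from left to right, put
$$\nu_r=\|\xi_{J_r}\|,\qquad \delta_I=\min\{\nu_1,\nu_3\}+\min\{\nu_2,\nu_4\}.$$
Let $\Gamma=\sum_I|I|^{1/2}\delta_I$. We have $\nu_1+\dots+\nu_4\le\sqrt2\,\|\xi_I\|+\delta_I$. Grouping the terms of (2) by their parents gives
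$$V_p\le d_p+V_p/\sqrt2+\Gamma/2.\tag{8}$$

Consider each $I$ and each $(r,r')\in\{(3,1),(2,4)\}$ with $\nu_r\nu_{r'}>0$. There are finitely many such choices. To each we attach a function $\psi$ and a vector $k$.

The function $\psi$ equals $(2/|I|)^{1/2}$ on $J_{r-1}$, equals $-(2/|I|)^{1/2}$ on $J_{r+1}$, and is zero elsewhere. Its primitive $\Psi(t)=\int_0^t\psi$ equals $(|I|/8)^{1/2}$ on $J_r$ and zero on $J_{r'}$. The vector is
$$k=c\,\big(\xi_{J_r}/\nu_r^2-\xi_{J_{r'}}/\nu_{r'}^2\big),\qquad c=(\nu_r^{-2}+\nu_{r'}^{-2})^{-1/2}.$$

The functions $\psi$ are orthonormal in $L^2(0,d_p^2)$, and the vectors $k$ are orthonormal in $\mathbb R^p$. Indeed, two of them attached to the same interval, or to disjoint intervals, have disjoint supports. Suppose that one interval lies strictly inside the other. On the smaller one, the outer $\psi$ is constant and the outer $k$ is a multiple of $\xi$. The inner $\psi$ has mean zero, and the inner $k$ is orthogonal to $\xi$.

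Define
$$\hat\psi_i=a_i^{-1}\int_{d_{i-1}^2}^{d_i^2}\psi,\qquad K_0=\sum k\,\hat\psi^T,$$
with the sum over all the choices above. The indicators of the intervals $[d_{i-1}^2,d_i^2)$, divided by $a_i$, are orthonormal. Bessel's inequality therefore gives $\|K_0\|\le1$. Since $\sum_{i<j}a_i\hat\psi_i=\Psi(\tau_j)$ and $c\ge\min\{\nu_r,\nu_{r'}\}/\sqrt2$, we get
$$\sum_{i<j}\xi_j(K_0)_{ji}a_i=\sum\sum_j\xi_jk_j\Psi(\tau_j)=\sum c\,(|I|/8)^{1/2}\ge\Gamma/4.\tag{9}$$

It remains to obtain symmetry. Let $\Pi$ be a random diagonal matrix with independent diagonal entries, each equal to $0$ or $1$ with probability $1/2$. Put $K_1=\Pi K_0(I-\Pi)$. Replacing $K_0$ by $K_1$ divides the left side of (9) by four on average. Fix a $\Pi$ for which the new value is at least $\Gamma/16$.

The matrix $K=K_1+K_1^T$ has zero diagonal, and $\|K\|=\|K_1\|\le1$. Since $\Pi K=K_1$, its vector (6) satisfies $\|g\|\ge\langle\Pi\xi,g\rangle\ge\Gamma/16$. On the other hand, the identity matrix gives $\|g\|=d_p/2$. For the better of these two choices, (8) yields $(1-1/\sqrt2)V_p\le10\|g\|$, and $10(2+\sqrt2)<35$. ∎

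By an *estimator* we mean any matrix-valued function, linear or not, of the points $z_0,\dots,z_m$ and of the values of $f$ and $\nabla f$ at these points.

**Theorem 4.1.** *Let the steps be consecutive and linearly independent, and let $p\le m$. The inequality*
$$\sup_{f\in\mathcal F_M}\|(X-H)P_p\|\ge\frac{\alpha^2}{50\beta}\,MV_p$$
*holds (a) for $X=B$ and $X=G$ if $p<n$, and (b) for every estimator $X$ if $m<n$.*

**Proof.** Assume that $z_0=0$, and consider (b) first. Take $K$ and $g$ from Lemma 4.1, and extend them by zeros to dimension $m$. Let $U^+=(U^TU)^{-1}U^T$, let $v\perp L_m$ be a unit vector, and define
$$f(x)=\frac{\alpha^2M}{\sqrt2}\,\langle v,x\rangle\,q(U^+x).\tag{10}$$
Both factors vanish at every $z_j$, so $f$ and $\nabla f$ vanish there.

Put $\tilde K=(U^+)^TKU^+$. Then $\|\tilde K\|\le\alpha^{-2}$, and the range of $\tilde K$ lies in $L_m$. When $x$ changes by $e$, the Hessian of $\langle v,x\rangle q(U^+x)$ changes by
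$$\langle v,e\rangle\tilde K+v(\tilde Ke)^T+(\tilde Ke)v^T .$$
The norm of this matrix is at most $\alpha^{-2}(|\langle v,e\rangle|+\|P_me\|)\le\sqrt2\,\alpha^{-2}\|e\|$. Thus $f\in\mathcal F_M$.

With $\tilde g=(U^+)^Tg$, we have $\nabla^2f(0)=(\alpha^2M/\sqrt2)(v\tilde g^T+\tilde gv^T)$. The vector $Ug$ lies in $L_p$, has norm at most $\beta\|g\|$, and satisfies $\langle\tilde g,Ug\rangle=\|g\|^2$. Hence
$$\|\nabla^2f(0)P_p\|\ge\frac{\alpha^2M\|g\|}{\sqrt2\,\beta}\ge\frac{\alpha^2}{50\beta}MV_p .$$
The functions $f$ and $-f$ give the same data, so every estimator makes at least this error on one of them.

For (a), apply the construction to the shorter path $z_0,\dots,z_p$. This requires only $p<n$, and $\alpha_p^2/\beta_p\ge\alpha^2/\beta$. Then $y_1=\dots=y_p=0$, so $BP_p=GP_p=0$. ∎

For orthogonal steps and $m<n$, Theorems 3.1 and 4.1 give
$$\frac{MV_p}{50}\ \le\ \inf_X\sup_{f\in\mathcal F_M}\|(X-H)P_p\|\ \le\ \sup_{f\in\mathcal F_M}\|(B-H)P_p\|\ \le\ 4MV_p.\tag{11}$$
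The one matrix $B$ is thus optimal, up to a constant, on all the subspaces $L_1,\dots,L_m$ at once. For equal steps, $V_p$ has order $d_p\log(p+1)$. By contrast, (6) and Lemma 4.1 imply $V_p\le35\sum_{j\le p}a_j$, so geometrically decreasing steps produce no logarithm.

The function (10) uses a direction that the path has not explored. When $m=n$ there is no such direction, and each off-diagonal entry of the Hessian is measured twice. This does not remove the logarithm.

**Theorem 4.2.** *Let $m=n\ge2$, and let the steps be consecutive, orthogonal and of equal length. There is an absolute constant $c>0$ such that every estimator satisfies*
$$\sup_{f\in\mathcal F_M}\|X-H\|\ge c\,Md_n\log n .$$

**Proof.** After scaling and a rigid motion, $z_j=-(e_1+\dots+e_j)$ and $d_n=\sqrt n$. Let
$$K_{ij}=\frac{(-1)^{\min(i,j)}}{\pi|i-j|}\quad\text{if }i-j\text{ is odd},\qquad K_{ij}=0\quad\text{otherwise}.$$
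For $i$ even and $j$ odd, $K_{ij}=1/(\pi(j-i))$. Hilbert's inequality [7] states that the matrix $(1/(j-i))_{i\ne j}$ has norm at most $\pi$. Hence $\|K\|\le1$.

Formula (6) gives $g_j=(-1)^{j-1}\ell_j$, where $\ell_j=\pi^{-1}\sum_{r<j,\ r\text{ odd}}1/r$. The sequence $\ell_j$ is nondecreasing, $\ell_n$ has order $\log n$, and $\ell_j\ge\ell_n/2$ for $j>n/2$. Therefore
$$\|g\|\ge\sqrt n\,\ell_n/3,\qquad |\langle g,z_j\rangle|\le\ell_n ,$$
the second because the signs alternate. So $w=g/\|g\|$ satisfies $|\langle w,z_j\rangle|\le3/\sqrt n$.

Define
$$F(x)=\tfrac12\langle w,x\rangle\big(\langle x,Kx\rangle+\langle g,x\rangle\big).$$
Then $F\in\mathcal F_3$, $\nabla^2F(0)=\|g\|ww^T$, and $\nabla F(x)=q(x)w+\langle w,x\rangle Kx$. Since $q(z_j)=0$ and $\|z_j\|\le\sqrt n$,
$$\|\nabla F(z_j)\|\le3,\qquad |F(z_j)|=\tfrac12|\langle w,z_j\rangle\langle g,z_j\rangle|\le\frac{3\ell_n}{2\sqrt n}\le3 .$$

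Fix a smooth function $\chi$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Put
$$f(x)=F(x)-\sum_{j=1}^n\big(F(z_j)+\langle\nabla F(z_j),x-z_j\rangle\big)\,\chi(\|x-z_j\|^2).$$
The points $z_j$ are at least a unit apart. So the supports of the corrections have disjoint interiors and miss a neighborhood of $0$. The derivatives of $\chi(\|x\|^2)$ up to order three, as multilinear forms, are bounded independently of $n$. Hence $f\in\mathcal F_C$ for an absolute constant $C$.

The function $f$ and its gradient vanish at $z_0,\dots,z_n$, while $\|\nabla^2f(0)\|=\|g\|$. Comparing $Mf/C$ with $-Mf/C$ finishes the proof. ∎

## 5 Negative curvature and boundedness

Our first application shows when negative curvature in $B$ can be trusted.

**Corollary 5.1.** *Let the steps be consecutive and orthogonal, with $m\ge2$. Let $\lambda$ be the minimum of $\langle v,Bv\rangle$ over unit vectors $v\in L_m$. If $f\in\mathcal F_M$ and $\lambda<-4MV_m$, then $H$ has a negative eigenvalue. On the other hand, there is an $f\in\mathcal F_M$, convex on a ball containing the path, for which*
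$$\lambda\le Md_m-MV_{m-1}/50 .$$

**Proof.** The first assertion follows from Theorem 3.1.

For the second, take (10) for the path $z_0,\dots,z_{m-1}$, with $p=m-1$ and $v=u_m$. Then $y_1=\dots=y_{m-1}=0$ and $\langle u_m,y_m\rangle=0$, so $P_mBP_m=0$.

Now subtract the quadratic part of (10). Since $B$ is exact on quadratics, the remaining homogeneous cubic has $P_mBP_m=-(M/\sqrt2)(v\tilde g^T+\tilde gv^T)$. This matrix has the eigenvalue $-M\|g\|/\sqrt2\le-MV_{m-1}/50$. The Hessian of the cubic has norm at most $M\|x\|$. Adding $Md_m\|x\|^2/2$ makes it convex on the ball $\|x\|\le d_m$ and raises $\lambda$ by $Md_m$. ∎

For equal steps and $m\to\infty$, both thresholds have order $-Md_m\log m$.

The convergence argument in [3] assumes that the Hessian approximations are bounded. To study this for growing memory, we compare $V_p$ with a classical quantity. Define
$$T(a_1,\dots,a_p)=\sup\Big\|\max_{j\le p}\Big|\sum_{i\le j}a_i\varphi_i\Big|\Big\|_{L^2(0,1)},$$
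where the supremum is over all orthonormal systems $\{\varphi_i\}$. The next equivalence is a form of the results of [1, 12]. It follows quickly from what we have proved.

**Lemma 5.1.** $V_p/35\le T(a_1,\dots,a_p)\le2V_p$.

**Proof.** Put $X_j=\sum_{i<j}a_i\varphi_i$ for $j\le p$, so that $X_1=0$ and $\|X_i-X_j\|=|\tau_i-\tau_j|^{1/2}$. Partition $(0,1)$ into sets $E_j$ on which $|X_j|$ is largest. For a function $Z$ of unit norm, let $\xi_j=\|Z1_{E_j}\|$. Decomposing $X_j$ as in (4), we obtain
$$\sum_j\int_{E_j}|ZX_j|\le\sum_{I\ne\text{root}}2|I|^{1/2}\|\xi_I\|\le2(V_p-d_p).$$
The one remaining partial sum has norm $d_p$. This proves the upper bound.

The matrix $K$ of Lemma 4.1 is a contraction, so it is the leading block of an orthogonal matrix $O$ of order $2p$. Divide $(0,1)$ into $2p$ equal parts, and let $\varphi_i=\sqrt{2p}\,O_{ji}$ on the $j$th part. These functions are orthonormal. For $j\le p$, the mean of the partial sums of orders $j-1$ and $j$ equals $\sqrt{2p}\,g_j$ on the $j$th part. Hence $T\ge\|g\|$. ∎

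We use two theorems of Tandori [18, 19]; see also [8].

- The series $\sum b_i\varphi_i$ converges almost everywhere for every orthonormal system if and only if $\sup_kT(b_1,\dots,b_k)<\infty$.
- For positive nonincreasing $b_i$, this is equivalent to the Rademacher–Menshov condition $\sum b_i^2\log^2(i+1)<\infty$.

The proofs of Theorems 3.1 and 4.1 hold without change in Hilbert space.

**Corollary 5.2.** *Let $b_i>0$ and $\sum b_i^2<\infty$, and consider the path $x^k=\sum_{i\le k}b_ie_i$ in $\ell_2$. Let $B^k$ be built from all $k$ steps, with $\gamma$ fixed. The following are equivalent.*

(i) $\sup_k\|B^k\|<\infty$ *for every $f$ with a Lipschitz continuous Hessian.*

(ii) *$\sum b_i\varphi_i$ converges almost everywhere for every orthonormal system $\{\varphi_i\}$.*

*For nonincreasing $b_i$, both are equivalent to $\sum b_i^2\log^2(i+1)<\infty$.*

**Proof.** Reversing the order of the coefficients changes $T$ by a factor of at most two. By Lemma 5.1 and Tandori's first theorem, (ii) is equivalent to boundedness of the numbers $V^k$ associated with the lengths $b_k,\dots,b_1$.

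Let $P^k$ project on the span of the first $k$ steps, and put $R^k(f)=(B^k-\nabla^2f(x^k))P^k$. The Hessians $\nabla^2f(x^k)$ are bounded, and $\|B^k\|\le2\|B^kP^k\|+|\gamma|$. So (i) says that $\sup_k\|R^k(f)\|<\infty$ for every $f$. By Theorem 3.1, (ii) implies (i).

Conversely, each $R^k$ is a bounded linear map on the Banach space of functions with a Lipschitz Hessian modulo quadratics, normed by the Lipschitz constant. If (i) holds, the Banach–Steinhaus theorem bounds these maps uniformly. By Theorem 4.1(a), the $V^k$ are then bounded. The last assertion is Tandori's second theorem. ∎

In particular, square summability of the steps, which is what a sufficient decrease condition typically provides, does not imply bounded MSS matrices when the memory is unlimited.

## 6 Ill-conditioned steps

In Theorem 3.1, the bound for $B$ contains $\kappa^2$, while the bound for $G$ contains only $\kappa$. This difference is real. Take $n=3$ and
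$$z_0=0,\qquad z_1=he_1,\qquad z_2=z_1+h(\cos\theta\,e_1+\sin\theta\,e_2),$$
with $\theta$ small. Then $\kappa=\cot(\theta/2)$.

For $f=-M(x_1^3/6-hx_1^2/4)$ we have $y_1=0$, so $Be_1=0$. The equation $\langle s_2,Bs_2\rangle=\langle s_2,y_2\rangle$ then gives
$$B_{22}=-\frac{Mh(1+\cos\theta)\cos^2\theta}{2\sin^2\theta}\sim-\frac{Mh\kappa^2}{4},\qquad H_{22}=0 .$$
Adding $3Mh\|x\|^2/4$ makes $f$ convex on the triangle spanned by the three points, but changes $B_{22}$ by only $3Mh/2$. The independence test of [3], with its default threshold, accepts angles down to about $0.01$. At that angle, the false negative curvature is about $-10^4Mh$.

An error of order $Mh\kappa$ is unavoidable for these points. To see this, take
$$f=\frac{M}{\sqrt2}\,x_3\Big(\tfrac12x_1(x_1-h)-\frac{h(1+\cos\theta)\cos\theta}{2\sin\theta}\,x_2\Big)\in\mathcal F_M .$$
It vanishes with its gradient at the three points, and $|H_{23}|\sim Mh\kappa/(2\sqrt2)$.

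We now give a symmetric formula with only the first power of $\kappa$. Plain averaging of $G$ with its transpose would mix old data into the most recent directions and would lose the secant equation. Instead, we work in an orthonormal basis and average only among steps of comparable reliability. Between such groups, the preference for recent data is kept.

**Algorithm 6.1.** Given $S$, $Y$ and $\gamma$.

**Step 1.** Compute $\rho_p=\max_{i\le p}\beta_i\kappa_iV_i$ for $p=1,\dots,m$.

**Step 2.** Set $p_0=0$ and $p_1=1$. For $l=2,3,\dots$, while $p_{l-1}<m$, set $r_l=\rho_{p_{l-1}+1}$, and let $p_l$ be the largest $p\le m$ with $\rho_p\le2r_l$.

**Step 3.** With $P_0=0$, $\Pi_l=P_{p_l}-P_{p_{l-1}}$ and $N_l=I-P_{p_l}$, define
$$\Phi_l(X)=N_lX\Pi_l+\Pi_lX^TN_l+\tfrac12\Pi_l(X+X^T)\Pi_l .$$
Return $\hat B=\sum_l\Phi_l(G)+\gamma(I-P_m)$.

If $S=QR$, the matrix $Q^T\hat BQ$ is obtained from $Q^TYR^{-1}$ by mirroring the blocks below the diagonal and taking the symmetric part of each diagonal block. No matrix of order $n$ has to be formed.

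**Theorem 6.1.** *Let the steps be consecutive and linearly independent. The matrix $\hat B$ is symmetric, $\hat Bs_1=y_1$, and $\hat B-\gamma I$ has rank at most $2m$. For every $f\in\mathcal F_M$ and every $p\le m$,*
$$\|(\hat B-H)P_p\|\le20M\rho_p\le20M\beta_p\kappa_p\min\big\{70V_p,\ (\lceil\log_4p\rceil+2)\,d_p\big\}.$$

**Proof.** Symmetry is clear, and the range of $\hat B-\gamma I$ lies in the span of the columns of $S$ and $Y$. Since $\Pi_1$ has rank one, $\Phi_1(G)s_1=Gs_1=y_1$. The other terms of $\hat B$ annihilate $s_1$.

Because $H$ is symmetric, $\sum_l\Phi_l(H)=H-(I-P_m)H(I-P_m)$. Let $E=G-H$ and $p_{k-1}<p\le p_k$. For $l>k$, both $\Pi_l$ and $N_l$ vanish on $L_p$. Hence
$$(\hat B-H)P_p=\sum_{l\le k}\Phi_l(E)P_p .$$
The off-diagonal part of $\Phi_l(E)$ has norm $\|N_lE\Pi_l\|$, and the diagonal part has norm at most $\|\Pi_lE\Pi_l\|$. By Theorem 3.1,
$$\|\Phi_l(E)\|\le2\|EP_{p_l}\|\le4M\rho_{p_l}.$$
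Step 2 ensures that $\rho_{p_l}\le2r_l$ and $r_{l+1}>2r_l$ for $l\ge2$. So, if $k\ge2$,
$$\sum_{l\le k}\rho_{p_l}\le\rho_1+4r_k\le5\rho_p .$$
For $k=1$, the sum equals $\rho_p$. This proves the first inequality.

The numbers $\beta_i$ and $\kappa_i$ are nondecreasing in $i$. So is $T(a_1,\dots,a_i)$, and therefore Lemma 5.1 gives $V_i\le70V_p$ for $i\le p$. Together with Lemma 2.1(b), this proves the second inequality. ∎

Thus $\hat B$ satisfies the bound for the nonsymmetric matrix $G$, up to an absolute constant, on every $L_p$. Unlike the bound for $B$, this bound is not affected by the conditioning of steps older than $s_p$. The price is that $\hat B$ uses the Euclidean inner product even when $m=n$, in which case $B$ is invariant under linear changes of variables.

## 7 Conclusions

For a Lipschitz Hessian and consecutive, well-conditioned steps, the error of the MSS matrix on the span of the steps exceeds $M$ times the diameter of the path by at most a logarithm of the memory. For orthogonal steps and $m<n$, its worst-case size is $\Theta(MV_m)$, and no estimator is essentially better. This gives a precise sense in which preferring recent data is a good rule. The weak point of the formula is its quadratic sensitivity to ill-conditioning, which Algorithm 6.1 removes.

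These results concern approximation along a given path. We do not claim that the algorithm of [3] produces well-conditioned steps, and its independence test does not bound $\kappa$ uniformly in $m$. Algorithm 6.1 has not been tested numerically. Two questions remain open: whether the lower bound for all estimators holds for $m=n$ with orthogonal steps of unequal lengths, and what the exact order of the optimal error is for a general ill-conditioned path. The monographs [6, 13] describe the secant iterations in which the modified formula could be tried.
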